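# Very Deep ReLU Networks with Weight Decay Pay for Volume, Not Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay penalizes a function by its representation cost, the least squared parameter norm of a network that computes it. For ReLU networks of depth $L$, Jacot proposed the expansion $LR^{(0)}+R^{(1)}+R^{(2)}/L+\cdots$, in which $R^{(0)}$ is a notion of rank. Among targets of equal rank, the first correction $R^{(1)}$ decides which one is preferred. It has been interpreted as a measure of regularity, but its value has remained unknown beyond linear maps and special examples. We compute it for injective targets of rank $k\ge2$, allowing a uniform error that tends to zero. It equals $2\log\Delta(f)$, where $\Delta(f)$ is the largest factor by which $f$ expands $k$-dimensional volume. For nonnegative data on a convex domain, this holds for every continuous injection when $k\neq4$, and for every smoothable one when $k=4$. A nowhere differentiable map can therefore have the same first correction as the identity. For nonlinear additive coupling flows the formula also holds with zero error, and the remainder is $\Theta(\log^2L/L)$, so $R^{(2)}$ is infinite. Finally, we show that neither injectivity nor the condition $k\ge2$ can be dropped.

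## 1 Introduction

Training a depth-$L$ network with weight decay is equivalent to the function-space problem

$$\min_f\ \operatorname{loss}(f)+\lambda R(f;L),\tag{1}$$

where $R(f;L)$ is the least squared parameter norm of a depth-$L$ network that represents $f$. To describe the inductive bias of the architecture, one has to describe $R$. Formulas are available for linear networks [3] and for one hidden layer [4], [5].

For deep ReLU networks, Jacot [1], [2] proposed to expand the cost around infinite depth:

$$R(f;L)=L\,R^{(0)}(f)+R^{(1)}(f)+\frac1L R^{(2)}(f)+O(L^{-2}).\tag{2}$$

The leading coefficient equals $k$ for every target that is a rank-$k$ linear map up to piecewise linear changes of coordinates [1]. It cannot distinguish between such targets, so the choice among them falls to $R^{(1)}$. For targets from $\mathbb R^k$ to $\mathbb R^k$, it is shown in [2] that

$$R^{(1)}(f)\ \ge\ 2\log\max_z|\det Jf(z)|,\tag{3}$$

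and that $R^{(1)}$ is subadditive under composition. On this basis, (2) is interpreted as a trade-off between low dimension and regularity.

This leaves open what $R^{(1)}$ actually measures. The right side of (3) is blind to the Lipschitz constant, the number of linear pieces and the oscillation of the derivative. We show that $R^{(1)}$ is blind to them too. Our contributions are the following.

1. For injective targets of rank $k\ge2$, represented with vanishing uniform error, the first correction is exactly $2\log\Delta(f)$ (Theorem 1 and Corollary 1). No differentiability is required.

2. For a class of piecewise linear maps containing all additive coupling flows, the same formula holds under exact representation. For nonlinear coupling flows the remainder is $\Theta(\log^2L/L)$, so (2) fails at its third term (Theorem 2).

3. Folding two sheets of maximal Jacobian onto each other raises the first correction by at least an absolute constant (Theorem 3).

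4. For $k=1$, the first correction is twice the logarithm of a second-order total variation, up to an additive $2\log 2$ (Theorem 4). The regularity interpretation is thus correct in dimension one.

Section 2 discusses earlier work, and Section 3 fixes the framework. Section 4 introduces volume expansion and the maps from which our networks are built. Section 5 states the main results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Representation costs

Deep linear networks induce Schatten quasi-norms [3]. Networks with one hidden ReLU layer induce the total variation of the derivative in one variable [4], and a Radon-domain analogue in several variables [5]. At large depth, the cost per layer lies between the Jacobian rank and the bottleneck rank [1]. Related bounds hold for residual networks [7], and the lower bound extends to Lipschitz targets [6].

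The closest work is [2]. It proves (3), with equality for linear maps under a positivity condition. It also shows that most weight matrices of a near-optimal network are close to partial isometries, by the decomposition that we use in Appendix A. Its example of diverging hidden representations makes a single shear cheap by slowly rescaling the coordinates. We borrow that device in Appendix B. Table 1 summarizes the comparison.

**Table 1.** Results on the cost of very deep ReLU networks.

| Literature | Targets | Term | Result |
|---|---|---|---|
| Jacot [1] | piecewise linear | order $L$ | upper and lower bounds |
| Ongie and Parhi [6] | Lipschitz | order $L$ | lower bound |
| Jacot [2] | piecewise linear | order $1$ | lower bound (3) |
| Jacot [2] | linear maps, one shear | order $1$ | exact value |
| **This work** | continuous injections, vanishing error | order $1$ | exact value |
| **This work** | nonlinear coupling flows, zero error | remainder | $\Theta(\log^2L/L)$ |

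### 2.2 Approximation by elementary invertible maps

Approximation of volume-preserving maps by compositions of shears goes back to Andersén [10] and Turaev [11]; see [12] for neural networks. General diffeomorphisms can be approximated by affine coupling flows [9], and flow maps by narrow leaky-ReLU networks [23]. These results do not control the parameter norm. We must in addition ensure that no step expands volume anywhere.

We also use the coordinatewise correction of Jacobians due to Moser [13]. The strategy of first smoothing a homeomorphism and then correcting its volume appears in [14] and in the work of Oh and Sikorav cited there.

## 3 Representation Cost Framework

Throughout, $\Omega\subset\mathbb R^k$ is compact and convex with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Piecewise linear (PL) maps are continuous and have finitely many affine pieces.

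**Definition 1 (representation cost).** A depth-$L$ network $F$, with arbitrary finite widths, is given by

$$\alpha_0(z)=z,\qquad \alpha_\ell=(W_\ell\alpha_{\ell-1}+b_\ell)_+\quad(1\le\ell<L),\qquad F=W_L\alpha_{L-1}+b_L .$$

Its cost is $\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$. Let $R_\varepsilon(f;L)$ be the infimum of the cost over networks with $\sup_\Omega|F-f|\le\varepsilon$. The cost studied in [1], [2] is $R=R_0$.

**Definition 2 (first correction).** For continuous $f:\Omega\to\mathbb R^k$, set

$$R^{(1)}_-(f)=\lim_{\varepsilon\downarrow0}\ \liminf_{L\to\infty}\ \big(R_\varepsilon(f;L)-kL\big).$$

Define $R^{(1)}_+(f)$ in the same way with $\limsup$. When the two agree, their value is denoted by $R^{(1)}_*(f)$.

Thus $R^{(1)}_*$ is the $\Gamma$-limit of $R(\cdot\,;L)-kL$ under uniform convergence. It makes sense for all continuous targets, whereas the zero-error quantity $R^{(1)}(f)=\lim_L(R(f;L)-kL)$ can be finite only for PL targets.

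A point is *regular* for $F$ if the set of hidden neurons with positive pre-activation is constant near it. Almost every point is regular. At a regular point where $JF(z)$ is invertible, define the *excess*

$$e_F(z)=\sum_{\ell=1}^L\|W_\ell\|_F^2-kL-2\log|\det JF(z)|.$$

**Lemma 1 ([2]).** *At every such point, $e_F(z)\ge0$.*

## 4 Volume Expansion and Elementary Moves

**Definition 3 (volume expansion).** For continuous $f:\Omega\to\mathbb R^k$,

$$\Delta(f)=\sup_C\frac{\operatorname{vol}f(C)}{\operatorname{vol}C},$$

where $C$ ranges over the closed axis-parallel cubes in $\operatorname{int}\Omega$.

**Remark 1.** If $f$ is injective, then $\Delta(f)\in(0,\infty]$ by invariance of domain. If it is also Lipschitz, the area formula gives $\Delta(f)=\operatorname{ess\,sup}|\det Jf|$.

For $k\ge 2$, write $z=(x,y)\in\mathbb R^{k-1}\times\mathbb R$.

**Definition 4 (elementary moves).** Let $\mathcal G$ be the set of finite compositions of the following maps:

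- affine maps of determinant $\pm1$;
- *shears* $(x,y)\mapsto(x,\,y+\varphi(x))$, with $\varphi$ PL;
- *kinks* $(x,y)\mapsto(x,\,ty+(1-t)\min(y,0))$, with $0<t\le1$.

Every $g\in\mathcal G$ is a PL homeomorphism with $|\det Jg|\le1$. Our first proposition says that these maps add nothing to the cost in the limit. Only a final dilation is charged.

**Proposition 1.** *Let $g\in\mathcal G$ and $c>0$. If $\Omega$ and $g(\Omega)$ lie in $\mathbb R^k_+=[0,\infty)^k$, then*

$$R(cg;L)\le kL+2k\log c+O(\log^2L/L).$$

A kink contracts an entire half-space, and no later move can restore the lost volume. Nevertheless, the moves can produce any prescribed pattern of contraction.

**Proposition 2.** *Let $k\ge2$, and let $G$ be a smooth diffeomorphism of $\mathbb R^k$ with $\inf|\det JG|>0$. If $|\det JG|<1$ on $\Omega$, then $G$ is a uniform limit on $\Omega$ of elements of $\mathcal G$.*

## 5 The First Correction via Volume Expansion

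### 5.1 Conditions

We use two conditions on the target.

**(P) Positivity.** Both $\Omega$ and $f(\Omega)$ lie in $\mathbb R^k_+$.

When biases are penalized, a condition of this kind is needed even for the identity [2]. When they are not penalized, all results below hold without (P), by translating the input and the output.

**(S) Smoothability.** On each compact convex $\Omega'\subset\operatorname{int}\Omega$, the map $f$ is a uniform limit of smooth embeddings defined near $\Omega'$.

**Remark 2.** Condition (S) holds for all $C^1$ embeddings, by mollification. For $k\ne4$ it holds for every continuous injection.

For $k\le3$, every homeomorphism between smooth $k$-manifolds can be approximated by diffeomorphisms [15]. This applies to $f:\operatorname{int}\Omega\to f(\operatorname{int}\Omega)$.

For $k\ge5$, take a convex body $B\subset\operatorname{int}\Omega$ with $\Omega'\subset\operatorname{int}B$. The sphere $f(\partial B)$ is bicollared, so $f|_B$ extends to a homeomorphism of $S^k$ by the generalized Schoenflies theorem [16]. This homeomorphism is isotopic to the identity or to a reflection [17]. In dimension at least five, a homeomorphism of a closed manifold that is isotopic to a diffeomorphism is a uniform limit of diffeomorphisms [14].

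### 5.2 Main Results

**Theorem 1 (value of the first correction).** *Let $k\ge2$, and let $f:\Omega\to\mathbb R^k$ be a continuous injection satisfying (P). If $k=4$, assume also (S). Then $R^{(1)}_*(f)$ exists in $(-\infty,\infty]$, and*

$$R^{(1)}_*(f)=2\log\Delta(f).\tag{4}$$

For example, $(x,y)\mapsto(x,y+w(x))$ has first correction zero for every continuous $w\ge0$, even a nowhere differentiable one. The formula extends to low-rank targets in any ambient dimension.

**Corollary 1.** *Let $X\subset\mathbb R^d$ be a convex body, and let $h(u)=Bf(Au)$ on $X$. Here $A\in\mathbb R^{k\times d}$ has orthonormal rows, $B\in\mathbb R^{m\times k}$ has orthonormal columns, and $f$ satisfies the hypotheses of Theorem 1 on $\Omega=AX$. Then $R^{(1)}_*(h)=2\log\Delta(f)$, where $kL$ is again subtracted in Definition 2.*

**Remark 3.** Let $z$ be uniform on $\Omega$, let $f$ be a $C^1$ embedding satisfying (P), and let $p$ be the density of $f(z)$ on $f(\Omega)$. Then (4) reads

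$$R^{(1)}_*(f)=-2\log\big(\operatorname{vol}\Omega\cdot\min p\big).$$

All such generators of a given distribution therefore tie in the first two terms of (2). These terms cannot remove the non-identifiability of nonlinear independent component analysis [22].

We next turn to exact representation, where we also determine the order of the remainder.

**Theorem 2 (zero error and sharp remainder).** *Let $f=cg$ satisfy (P), where $c>0$ and $g\in\mathcal G$. Suppose that $|\det Jg|=1$ on some nonempty open subset of $\Omega$. Then*

$$0\le R(f;L)-kL-2\log\Delta(f)\le O(\log^2L/L).$$

*If $Jg$ takes two different values of determinant $\pm1$ on open subsets of $\Omega$, then also*

$$R(f;L)-kL-2\log\Delta(f)\ \ge\ \Big(\frac12-o(1)\Big)\frac{\log^2L}{L}.$$

Under (P), both parts apply to every composition of invertible affine maps and PL additive coupling layers [8] that is not affine on $\Omega$. Indeed, scalar factors can be moved past shears. For all these targets, (3) is an equality and $R^{(2)}=+\infty$.

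The lower bound follows from an estimate valid at every depth and width.

**Proposition 3.** *Let $F$ be a depth-$L$ network. Let $z\neq z'$ be regular points with invertible Jacobians and with $e_F(z),e_F(z')\le E$.*

1. *If $E\le1/4$, then $\|JF(z)-JF(z')\|\le8E\exp\sqrt{2LE}$.*
2. *If $E\le1/400$, then $F(z)\ne F(z')$.*

The second part shows that injectivity cannot be removed from Theorem 1.

**Theorem 3 (cost of overlap).** *Let $f:\Omega\to\mathbb R^k$ be continuous. Suppose that $f$ is affine near two distinct interior points $z,z'$, that $f(z)=f(z')$, and that $|\det Jf|=\Delta_0>0$ at both points. Then*

$$R^{(1)}_-(f)\ge2\log\Delta_0+\frac1{1200}.$$

Finally, let $\Omega$ be an interval. For a partition of $\Omega$ on which $f$ has difference quotients $s_1,\dots,s_n$, put $s_0=s_{n+1}=0$. Define

$$\Lambda(f)=\frac12\sup_{\text{partitions}}\ \sum_{i=0}^n|s_{i+1}-s_i|.$$

**Theorem 4 (dimension one).** *Let $k=1$, and let $f$ be continuous and nonconstant and satisfy (P). Then*

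$$2\log\Lambda(f)\le R^{(1)}_-(f)\le R^{(1)}_+(f)\le2\log\Lambda(f)+2\log2.$$

This result combines our treatment of biases with known ingredients: the shallow construction of [4], layer peeling [20], and the stability of second-order variation under truncation [21].

**Remark 4.** Let $g$ be strictly increasing and satisfy (P). By Theorem 4, its first correction is infinite unless $g'$ has bounded variation. By Theorem 1, the map $(x,y)\mapsto(x,g(y))$ on a nonnegative rectangle has first correction $2\log\operatorname{Lip}(g)$. A single passive coordinate removes the penalty on second derivatives.

## 6 Conclusion

For injective targets of rank at least two, the constant term of the representation cost records only the largest volume expansion. For coupling flows, nonlinearity is charged at the lower order $\log^2L/L$.

Three questions are not settled here. For PL injections outside Theorem 2, we determine the vanishing-error constant, but we do not know whether zero error costs more. For non-injective targets with $k\ge2$, we prove only a lower bound. In dimension four, we do not know whether (S) can be removed.

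## Appendix A. Proofs of Lemma 1, Proposition 3 and Theorem 3

**Proof of Lemma 1.** Let $Z_\ell=J\alpha_\ell(z)$ for $\ell<L$, and let $Z_L=JF(z)$. Each $Z_\ell$ has rank $k$. Let the columns of $Q_\ell$ be an orthonormal basis of its range, with $Q_0=Q_L=I$.

Let $D_\ell$ be the diagonal projection onto the neurons active at $z$, with $D_L=I$. Then $Z_\ell=D_\ell W_\ell Z_{\ell-1}$, and hence $D_\ell Q_\ell=Q_\ell$. Put

$$T_\ell=Q_\ell^\top W_\ell Q_{\ell-1},\qquad N_\ell=W_\ell-Q_\ell T_\ell Q_{\ell-1}^\top .$$

We have $Q_\ell^\top Z_\ell=T_\ell Q_{\ell-1}^\top Z_{\ell-1}$, so $JF(z)=T_L\cdots T_1$. Also $\|W_\ell\|_F^2=\|T_\ell\|_F^2+\|N_\ell\|_F^2$. Applying $s^2-1-2\log s\ge(s-1)^2$ to the singular values $s_i(T_\ell)$ gives

$$e_F(z)\ \ge\ \sum_\ell\Big(\|N_\ell\|_F^2+\sum_{i=1}^k(s_i(T_\ell)-1)^2\Big)\ \ge\ 0.\tag{5}$$

∎

**Proof of Proposition 3.** Primes denote the same objects at $z'$. Put

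$$\Pi_\ell=Q_\ell Q_\ell^\top,\qquad C_\ell=Q_\ell^\top Q'_\ell,\qquad \nu_\ell=\|N_\ell\|,\qquad \theta_\ell=\|(I-\Pi_\ell)Q'_\ell\|.$$

The two subspaces have equal dimension, so also $\theta_\ell=\|(I-\Pi'_\ell)Q_\ell\|$. Note that $\theta_0=\theta_L=0$.

By (5), both $\sum\nu_\ell^2$ and $\sum\nu_\ell'^2$ are at most $E$. Moreover, all singular values of $T_\ell$ and $T'_\ell$ are at least $1-\sqrt E\ge1/2$. Comparing the two decompositions of $W_\ell$ gives

$$(I-\Pi_\ell)Q'_\ell T'_\ell Q_{\ell-1}'^\top=(I-\Pi_\ell)(N_\ell-N'_\ell).$$

Therefore

$$\theta_\ell\le2(\nu_\ell+\nu'_\ell),\qquad\Big(\sum_\ell\theta_\ell^2\Big)^{1/2}\le4\sqrt E.\tag{6}$$

*Part 1.* Expand $Q_\ell^\top W_\ell Q'_{\ell-1}$ in two ways:

$$T_\ell C_{\ell-1}+Q_\ell^\top N_\ell(I-\Pi_{\ell-1})Q'_{\ell-1}
=C_\ell T'_\ell+Q_\ell^\top(I-\Pi'_\ell)N'_\ell Q'_{\ell-1}.$$

Hence $\|T_\ell C_{\ell-1}-C_\ell T'_\ell\|\le\nu_\ell\theta_{\ell-1}+\theta_\ell\nu'_\ell$. By (6) and Cauchy–Schwarz, these bounds sum to at most $8E$. Since $C_0=C_L=I$, telescoping gives

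$$JF(z)-JF(z')=\sum_{\ell=1}^L T_L\cdots T_{\ell+1}\,(T_\ell C_{\ell-1}-C_\ell T'_\ell)\,T'_{\ell-1}\cdots T'_1 .$$

By $s\le e^{s-1}$, (5) and Cauchy–Schwarz, the norms of the outer factors in each term have product at most

$$\exp\big(\sqrt{(L-\ell)E}+\sqrt{\ell E}\big)\le\exp\sqrt{2LE}.$$

This proves Part 1.

*Part 2.* Now $\nu_\ell\le1/20$, $\theta_\ell\le1/5$ and $s_k(T_\ell)\ge19/20$. Let $u_\ell=\alpha_\ell(z)-\alpha_\ell(z')$ for $\ell<L$, and let $u_L=F(z)-F(z')$. Then $u_\ell=\tilde D_\ell W_\ell u_{\ell-1}$. Here $\tilde D_L=I$, and each $\tilde D_\ell$ is diagonal with entries in $[0,1]$, equal to $1$ on neurons active at both points.

We prove by induction that $|Q_\ell^\top u_\ell|\ge|u_\ell|/2>0$. This is clear for $\ell=0$. Assume it for $\ell-1$, and let $v=Q_\ell T_\ell Q_{\ell-1}^\top u_{\ell-1}$. Then $|v|\ge\frac{19}{40}|u_{\ell-1}|$.

The vector $v$ is supported on neurons active at $z$. Hence

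$$|(I-\tilde D_\ell)v|\le|(I-D'_\ell)v|=|(I-D'_\ell)(I-\Pi'_\ell)v|\le\theta_\ell|v|.$$

It follows that

$$|u_\ell-v|\le\theta_\ell|v|+\nu_\ell|u_{\ell-1}|\le\Big(\frac15+\frac2{19}\Big)|v|\le\frac{|v|}3.$$

Thus $|Q_\ell^\top u_\ell|\ge\frac23|v|>0$ and $|u_\ell|\le\frac43|v|$, which completes the induction. In particular, $u_L\ne0$. ∎

We will use the following consequence of Brouwer degree. It holds because a continuous injection has degree $\pm1$ over the image of the interior.

**Covering fact.** *Let $f$ be continuous and injective on a convex body $C\subset\mathbb R^k$, with values in $\mathbb R^k$. Let $K\subset f(\operatorname{int}C)$ be compact. Every continuous $F$ with $\sup_C|F-f|<\operatorname{dist}(K,f(\partial C))$ satisfies $F(C)\supset K$.*

**Proof of Theorem 3.** Choose a small closed ball $B$ around $f(z)$. Its preimages under the two affine pieces are disjoint ellipsoids $C,C'\subset\Omega$, each of volume $\operatorname{vol}B/\Delta_0$. Let $a=1/2400$.

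Suppose that the theorem fails. Then there are networks $F$ arbitrarily close to $f$ with cost at most $kL+2\log\Delta_0+2a$. By Lemma 1, $|\det JF|\le\Delta_0e^a$ almost everywhere. By the covering fact, we may assume that each of $F(C)$ and $F(C')$ covers a fraction at least $1-a/10$ of $B$.

Call a point *good* if it is regular and $|\det JF|\ge\Delta_0e^{-2a}$ there. At a good point, $e_F\le6a=1/400$. Let $\beta$ be the fraction of $C$ that is not good. The area formula gives

$$1-a/10\le\beta e^{-2a}+(1-\beta)e^a,$$

so $\beta<0.4$. The points that are not good therefore have an image of volume less than $0.4\operatorname{vol}B$. Hence the good points of $C$ cover more than half of $B$.

The same holds for $C'$. So two distinct good points have the same image, contradicting Proposition 3. ∎

## Appendix B. Proof of Proposition 1

Call a continuous map $g:\mathbb R^k\to\mathbb R^k$ *free* if, for each compact $K$, there is a constant $C$ with the following property. For all large $n$, some depth-$n$ network equals $g$ on $K$ and satisfies

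$$\sum_\ell\|W_\ell\|_F^2\le kn+C\frac{\log^2n}{n},\qquad\max_\ell|b_\ell|\le C.$$

A bounded signal passes unchanged through a ReLU if a large constant is added before it and subtracted after it. This changes only the biases, and by bounded amounts in the constructions below. Consequently:

- compositions of free maps are free, by splitting the depth in half;
- any network can be padded with identity layers, each with $\|W\|_F^2=k$.

**Affine maps.** Write an invertible matrix as $A=Oe^H$, with $O$ orthogonal and $H$ symmetric. Use $n$ layers with weights $e^{H/n}$, and multiply the last one by $O$. For $\|H\|\le n$, their squared norms sum to

$$n\operatorname{tr}e^{2H/n}=kn+2\log|\det A|+O(\|H\|^2/n).\tag{7}$$

Translations go into the bias. Hence affine maps of determinant $\pm1$ are free.

**Kinks.** For large $M$, take the hidden neurons

$$(x_i+M)_+\quad(i<k),\qquad p=\big(\sqrt t\,(y+M)\big)_+,\qquad q=\big(-\sqrt{1-t}\,y\big)_+ .$$

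The last output coordinate is $\sqrt t\,p-\sqrt{1-t}\,q-tM$. Both weight matrices have squared Frobenius norm exactly $k$. Hence kinks are free.

**Shears.** Every PL function $\varphi$ is computed by a ReLU network [19], say of depth $r\ge2$. Put $\eta=n^{-r/2}$ and $\Theta=\operatorname{diag}(I_{k-1},\eta)$. Writing $S_\varphi$ for the shear, we have

$$S_\varphi=\Theta^{-1}\circ S_{\eta\varphi}\circ\Theta .$$

To compute $\eta\varphi$, multiply each weight matrix of the network for $\varphi$ by $\eta^{1/r}$, and its $j$-th bias by $\eta^{j/r}$. Run this network in parallel with $r$ identity layers. The result computes $S_{\eta\varphi}$ with total squared weight $kr+O(1/n)$.

Divide the remaining layers evenly between $\Theta$ and $\Theta^{-1}$. In (7), their determinant terms cancel and their error terms are $O(\log^2n/n)$. All intermediate signals and weight matrices are bounded uniformly in $n$. Hence shears are free, and so is every $g\in\mathcal G$.

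**Biases and the final dilation.** This step applies to any free $g$, in any dimension $k\ge1$, such that $\Omega$ and $g(\Omega)$ lie in $\mathbb R^k_+$. Put $n=\lfloor L/3\rfloor$ and $\delta=1/L$. Concatenate three blocks:

1. $n$ layers with weight $\delta^{1/n}I$ and no bias;
2. the network of depth $L-2n$ for $g$, with all biases multiplied by $\delta$;
3. $n$ layers with weight $(c/\delta)^{1/n}I$ and no bias.

By homogeneity, the middle block maps $\delta z$ to $\delta g(z)$. By positivity, the ReLUs in the outer blocks and at the junctions act as the identity. The network therefore computes $cg$ on $\Omega$.

The biases cost $O(L\delta^2)=O(1/L)$. The outer blocks cost

$$kn\big(\delta^{2/n}+(c/\delta)^{2/n}\big)=2kn+2k\log c+O(\log^2L/L).$$

Adding the weights of the middle block proves the proposition. ∎

## Appendix C. Proof of Proposition 2

Let $\mathcal S$ be the closure of $\mathcal G$ in $C(\mathbb R^k,\mathbb R^k)$ under locally uniform convergence. Composition is continuous in this topology, so $\mathcal S$ is closed under composition. It contains every shear with continuous $\varphi$, in any direction.

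**Step 1. Every smooth diffeomorphism $V$ of $\mathbb R^k$ with $|\det JV|\equiv1$ lies in $\mathcal S$.**

This step is classical [10]–[12], and we include the argument. After composing with an affine move, assume that $V(0)=0$ and $JV(0)=I$. The maps $V_s(z)=V(sz)/s$, with $V_0=\mathrm{id}$, form a smooth family of volume-preserving diffeomorphisms for $s\in[0,1]$. Their velocity field $X_s=(\partial_sV_s)\circ V_s^{-1}$ is smooth and divergence-free.

Since $k\ge2$, direct differentiation gives $X_s^i=\sum_j\partial_jA_s^{ij}$ for the skew-symmetric field

$$A_s^{ij}(z)=\int_0^1u^{k-2}\big(X^i_s(uz)z_j-X_s^j(uz)z_i\big)\,du .$$

Fix a compact set $K$ and a ball containing all trajectories from $K$. Cut $A_s$ off smoothly outside a larger ball, and extend it periodically. Its Fourier series converges in $C^1$, uniformly in $s$. Taking divergences of partial sums gives fields

$$\tilde X_s(z)=\sum_{j=1}^Nu_j(s)\,c_j(w_j\cdot z),\qquad c_j\in\{\sin,\cos\},$$

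with smooth coefficients $u_j(s)$. Skew-symmetry gives $u_j(s)\perp w_j$. By Grönwall's inequality, the time-one maps of these fields converge to $V$ uniformly on $K$.

Each map $z\mapsto z+h\,u_j(s)c_j(w_j\cdot z)$ is a shear. Their composition over $j$ equals $z+h\tilde X_s(z)+O(h^2)$, uniformly in $s$ and $z$. By the convergence of Euler's method, the time-one map of $\tilde X$ lies in $\mathcal S$. Hence so does $V$.

**Step 2. For continuous $\rho:\mathbb R^{k-1}\to(0,1)$, the map $(x,y)\mapsto(x,\rho(x)y)$ lies in $\mathcal S$.**

Suppose that $\gamma$ is concave, strictly increasing and $1$-Lipschitz. On a compact interval, its PL interpolants have slopes $1\ge s_1\ge s_2\ge\cdots>0$. They are compositions of translations and kinks with parameters $s_1,s_2/s_1,\dots$. Hence $(x,y)\mapsto(x,\gamma(y))$ lies in $\mathcal S$.

Take $\gamma(u)=-\log(1+e^{-u})$, whose derivative is a bijection from $\mathbb R$ onto $(0,1)$. Put $\varphi=(\gamma')^{-1}\circ\rho$. For $M>0$, the map

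$$(x,y)\mapsto\Big(x,\ M\gamma\big(\varphi(x)+y/M\big)-M\gamma\big(\varphi(x)\big)\Big)$$

is the composition of a shear, the concave profile $M\gamma(\cdot/M)$ and a second shear. As $M\to\infty$, it converges locally uniformly to $(x,\rho(x)y)$.

**Step 3. For every nondecreasing $1$-Lipschitz $g$, the map $(x,y)\mapsto(x,g(y))$ lies in $\mathcal S$.**

By approximation, assume that $g$ is a smooth diffeomorphism of $\mathbb R$ with $0<g'<1$. Step 2, with the coordinates permuted, shows that

$$P(x,y)=\big(g'(y)x_1,\,x_2,\dots,x_{k-1},\,y\big)$$

lies in $\mathcal S$. Both $P$ and $(x,y)\mapsto(x,g(y))$ are diffeomorphisms with Jacobian determinant $g'(y)$. The latter therefore equals $V\circ P$ for a volume-preserving diffeomorphism $V$, and Step 1 applies.

**Step 4. Arbitrary Jacobians.**

Let $\rho=|\det JG|$, and define

$$\Phi(x,y)=\Big(x,\int_0^y\rho(x,s)\,ds\Big).$$

This is a diffeomorphism of $\mathbb R^k$ because $\inf\rho>0$. By Step 1, $G\circ\Phi^{-1}\in\mathcal S$. It remains to approximate $\Phi$ on $\Omega$.

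Choose $b$ with $\Omega\subset\{|y|\le b\}$. Put $q=\max_\Omega\rho<1$ and

$$m(x,y)=\int_{-b}^y\big(1-\min(\rho(x,s),q)\big)\,ds .$$

By convexity, each vertical line meets $\Omega$ in an interval. On this interval, the last coordinate of $\Phi$ and the function $y-m(x,y)$ have the same $y$-derivative. Their difference on $\Omega$ is therefore a function of $x$ alone. This function is continuous on the projection of $\Omega$, by compactness, and it extends continuously to $\mathbb R^{k-1}$. Up to a shear, it thus suffices to approximate $(x,y)\mapsto(x,y-m(x,y))$.

Fix $h>0$. Since $1-q\le\partial_ym\le1$, the equations $m(x,\chi_j(x))=jh$ define continuous functions $\chi_j$. They satisfy $\chi_0=-b$ and $\chi_{j+1}\ge\chi_j+h$. The map

$$B_j(x,y)=\Big(x,\ y-\min\big\{(y-\chi_j(x))_+,\,h\big\}\Big)$$

is conjugate by a shear to a map from Step 3. Hence it lies in $\mathcal S$.

Take $N>2b/h$, and apply $B_0\circ B_1\circ\cdots\circ B_N$ to a point of $\Omega$ with $\chi_i(x)\le y<\chi_{i+1}(x)$. The maps $B_j$ with $j>i$ fix it. The map $B_i$ lowers $y$ by at most $h$, to a value at least $\chi_i(x)$. Each of $B_{i-1},\dots,B_0$ then lowers it by exactly $h$.

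The total decrease lies in $[ih,(i+1)h]$, and so does $m(x,y)$. The error is therefore at most $h$. Letting $h\to0$ completes the proof. ∎

## Appendix D. Proofs of Theorem 1, Corollary 1 and Theorem 2

We first smooth the target while almost preserving its volume expansion.

**Lemma 2.** *Let $f:\Omega\to\mathbb R^k$ be continuous, satisfy (S), and have $\Delta=\Delta(f)<\infty$. For every $\varepsilon>0$ there is a smooth diffeomorphism $G$ of $\mathbb R^k$ such that*

$$\inf_{\mathbb R^k}|\det JG|>0,\qquad\sup_\Omega|G-f|\le3\varepsilon,\qquad\max_\Omega|\det JG|<\Delta+\varepsilon .$$

**Proof.** Let $H$ be a homothety about an interior point of $\Omega$, with ratio less than one, such that $\sup_\Omega|f\circ H-f|\le\varepsilon$. Put $\Omega_1=H(\Omega)$ and $C_z=z+[-r,r]^k$. Choose $r$ so small that $\Omega_2=\Omega_1+[-r,r]^k$ lies in $\operatorname{int}\Omega$, and that $f$ oscillates by at most $\varepsilon$ on each $C_z$ with $z\in\Omega_1$.

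Let $f_n$ be smooth embeddings near $\Omega_2$ that converge to $f$ uniformly on $\Omega_2$. We claim that, for large $n$,

$$\operatorname{vol}f_n(C_z)\le(\Delta+\varepsilon)(2r)^k\qquad\text{for all }z\in\Omega_1.\tag{8}$$

Otherwise, a subsequence of violating centers $z_n$ converges to some $z\in\Omega_1$. The sets $f_n(C_{z_n})$ eventually lie in any given neighborhood of the compact set $f(C_z)$. Hence

$$\limsup_n\operatorname{vol}f_n(C_{z_n})\le\operatorname{vol}f(C_z)\le\Delta(2r)^k,$$

which is a contradiction.

Fix $n$ such that (8) holds and $\sup_{\Omega_2}|f_n-f|\le\varepsilon$. By Palais' theorem [18], two equally oriented smooth embeddings of a closed $k$-ball into $\mathbb R^k$ differ by a compactly supported diffeomorphism. Apply it to a smooth convex body slightly larger than $\Omega_2$. This extends $f_n|_{\Omega_2}$ to a diffeomorphism $G_0$ of $\mathbb R^k$ that equals the identity or a reflection outside a compact set. In particular, $\rho=|\det JG_0|$ is bounded away from zero.

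We now average $\rho$ along one coordinate. Put $M(x,y)=\int_0^y\rho(x,s)\,ds$, and define $\tau$ by

$$M\big(x,\tau(x,y)\big)=\frac1{2r}\int_{-r}^rM(x,y+s)\,ds .$$

Then $|\tau(x,y)-y|\le r$, and $\Psi_1(x,y)=(x,\tau(x,y))$ is a smooth diffeomorphism. Differentiating in $y$ gives

$$|\det J(G_0\circ\Psi_1)(x,y)|=\frac1{2r}\int_{-r}^r\rho(x,y+s)\,ds .$$

Repeat this operation along each remaining coordinate, each time with the current density. The resulting map $\Psi=\Psi_1\circ\cdots\circ\Psi_k$ satisfies

$$\Psi(z)\in C_z,\qquad|\det J(G_0\circ\Psi)(z)|=\frac{\operatorname{vol}G_0(C_z)}{(2r)^k}\ge\inf\rho .$$

By (8) and $\det JH<1$, the map $G=G_0\circ\Psi\circ H$ has all the required properties. ∎

**Proof of Theorem 1.** *Lower bound.* Take cubes with $C\subset\operatorname{int}C'$ and $C'\subset\operatorname{int}\Omega$. By the covering fact, every network $F$ close enough to $f$ satisfies $F(C')\supset f(C)$. The area formula then gives a regular point at which

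$$|\det JF|\ge\frac{\operatorname{vol}f(C)}{\operatorname{vol}C'}.$$

By Lemma 1, $R^{(1)}_-(f)\ge2\log(\operatorname{vol}f(C)/\operatorname{vol}C')$. Let $C'$ shrink to $C$, and take the supremum over $C$.

*Upper bound.* We may assume that $\Delta=\Delta(f)<\infty$. Condition (S) holds by hypothesis or by Remark 2. Take $G$ from Lemma 2, and put $c=(\Delta+\varepsilon)^{1/k}$.

Proposition 2, applied to $G/c$, gives $g\in\mathcal G$ with $\sup_\Omega|cg-f|\le4\varepsilon$. Add $4\varepsilon/c$ to each coordinate of $g$. Then $g$ is nonnegative on $\Omega$, and the error is at most $4(1+\sqrt k)\varepsilon$. For every $\varepsilon'\ge4(1+\sqrt k)\varepsilon$, Proposition 1 yields

$$\limsup_{L\to\infty}\big(R_{\varepsilon'}(f;L)-kL\big)\le2\log(\Delta+\varepsilon).$$

Let $\varepsilon\downarrow0$, and then $\varepsilon'\downarrow0$. ∎

**Proof of Corollary 1.** For the upper bound, take a network for $f$ and replace $W_1,W_L,b_L$ by $W_1A,BW_L,Bb_L$. This preserves both the cost and the error.

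For the lower bound, let $F$ approximate $h$, and let $u_0\in\operatorname{int}X$. The network

$$z\mapsto B^\top F\big(u_0+A^\top(z-Au_0)\big)$$

has no larger weight norms. It approximates $f$ equally well on a neighborhood of $Au_0$ that does not depend on $F$. These neighborhoods cover $\operatorname{int}\Omega$.

Subdivide any cube $C\subset\operatorname{int}\Omega$ until each subcube lies in one of these neighborhoods. By subadditivity of volume, some subcube has a volume ratio at least that of $C$. The lower-bound argument for Theorem 1 applies to this subcube, since it does not involve the biases. ∎

**Proof of Theorem 2.** Here $\Delta(f)=c^k$. The first assertion follows from Lemma 1 and Proposition 1.

For the second, let $J\ne J'$ be the two corresponding values of $Jf$, and fix $0<\kappa<1/2$. Suppose that, for arbitrarily large $L$, some network represents $f$ with cost at most $kL+2\log\Delta(f)+E$, where $E=\kappa\log^2L/L$. Choose a regular point in each of the two open sets. Both points have excess at most $E$, so Proposition 3 gives

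$$\|J-J'\|\le8\kappa\,L^{\sqrt{2\kappa}-1}\log^2L\longrightarrow0.$$

This is a contradiction. ∎

## Appendix E. Proof of Theorem 4

The functional $\Lambda$ is homogeneous and subadditive, and it vanishes on constants. It is lower semicontinuous under uniform convergence, being a supremum of continuous functionals. Refining a partition cannot decrease the defining sum, because each old slope lies between the two slopes that replace it. For a PL function, the supremum is therefore attained by any partition containing its breakpoints.

*Lower bound.* We claim that $\Lambda(g_+)\le\Lambda(g)$ for every PL function $g$. Passing from $g$ to $g_+$ replaces the slopes on each component of $\{g<0\}$ by zero. Make these replacements one component at a time.

Let $p$ and $q$ be the slopes adjacent to the component in the zero-padded sequence. If the component contains an endpoint of $\Omega$, then one of $p,q$ is zero. Otherwise, the slopes on the component take both signs. In either case, the variation from $p$ to $q$ is at least $|p|+|q|$, which is its value after the replacement. This proves the claim.

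For a network $F$, let $\lambda_\ell$ be the vector with entries $\Lambda(\alpha_{\ell,i})$. Then $\lambda_0=1$. The claim and Cauchy–Schwarz give $|\lambda_\ell|\le\|W_\ell\|_F|\lambda_{\ell-1}|$, so $\Lambda(F)\le\prod_\ell\|W_\ell\|_F$. Using $t^2\ge1+2\log t$, we obtain

$$\sum_\ell\|W_\ell\|_F^2\ge L+2\log\Lambda(F).$$

Lower semicontinuity now gives $R^{(1)}_-(f)\ge2\log\Lambda(f)$.

*Upper bound.* Let $\tilde f$ be a nonconstant PL interpolant of $f$. It is nonnegative on $\Omega$, and it can be written there as

$$\tilde f(z)=c_0+\sum_{j\ge1}c_j(z-t_j)_+,\qquad P=\sum_{j\ge1}|c_j|\le2\Lambda(f).$$

The function $\tilde f/P$ is computed by a two-layer network with input weights $\sqrt{|c_j|/P}$ and output weights $\operatorname{sign}(c_j)\sqrt{|c_j|/P}$. Both weight matrices have norm one, so this function is free.

The last step of Appendix B gives $R(\tilde f;L)\le L+2\log P+o(1)$. The interpolants converge uniformly to $f$, and hence $R^{(1)}_+(f)\le2\log(2\Lambda(f))$. ∎
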